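# Two Delays in One Loop: The Sharp Cost of Warm Starts in BiMuon

Claude

*Autonomous unpublished manuscript*

## Abstract

BiMuon (Qin et al., 2026) orthogonalizes a hypergradient that has passed through two averaging steps. One is a warm-started lower-level (LL) solver with a delay of $t$ iterations, and the other is a momentum buffer with a delay of $s\le t$. The existing analysis pays for the sum $s+t$, and with one inner step $t$ is at least the LL condition number $\kappa$. We determine how the delays actually combine when the LL problem is quadratic and the validation Hessian lies within $\delta$ of the identity. The LL Hessian, the coupling and the starting point are arbitrary.

For $\delta=0$, the iterates of exact-polar BiMuon pay only the geometric mean of the delays, and their average pays only the harmonic mean. In general, the iteration complexity scales as $\sqrt{st}+\delta t$, and explicit rotating orbits give a matching lower bound. For finite Newton–Schulz depth, momentum $\theta$ and $D$ inner steps, we find the local convergence time $\Theta(\kappa D+\frac{\theta}{1-\theta}\kappa^2+\delta^2\kappa^3/D)$. In particular, the $\kappa^2$ slowdown in the example that motivates BiMuon drops to $\kappa$ with one inner step and no momentum.

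## 1 Introduction

**1) Background and Motivation.** Bilevel optimization (BLO) methods rarely solve the LL problem exactly. They take a few gradient steps from the previous LL iterate and then update the upper-level (UL) variable. BiMuon adds an exponential moving average (EMA) of the hypergradients and moves along its polar factor, as in Muon (Jordan et al., 2024). Qin et al. motivate this design with a quadratic example whose UL condition number is $\kappa^2$.

A polar step does not shrink near a solution, so the LL target keeps moving at full speed. Qin et al. control the resulting error by assuming that every step pushes the target in the same direction. They bound the EMA error in the same way and add the two bounds. The steps, however, are chosen by feedback from the delayed signal, and the two delays act in series. This leads to our question:

> **(Q): How do the warm-start delay and the momentum delay combine in BiMuon, and what does each of them cost?**

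**2) Technical Challenges and Major Contributions.** The additive tracking bound is tight for arbitrary UL paths, so an improvement must use how the path is generated. The polar map is discontinuous, which rules out linearization. Without alignment assumptions, the dynamics also do not split into scalar problems. We combine a telescoping inequality for the polar map with an exact energy identity for the two delays. This gives three results.

- **Upper bounds.** With $\Omega=s+\delta^2t$, the factor $s+t$ improves to $\sqrt{\Omega t}$ for the iterates. For quadratic validation losses, it improves to $\Omega$ for the averaged iterate. With $D=1$, constant momentum and $\delta\le\kappa^{-1/2}$, the savings are factors of $\sqrt\kappa$ and $\kappa$. The proof also covers the blockwise stepsize rule of Qin et al.

- **Lower bounds.** BiMuon can rotate around the minimizer forever. These orbits show that the factor $\sqrt{\Omega t}$ cannot be improved by any constant stepsize.

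- **Local rates.** We determine the worst-case local rate with finite Newton–Schulz (NS) depth up to universal constants. For $\delta=0$, either delay alone accelerates the method, whereas the two together slow it down.

## 2 Related Work

**1) Warm Starts in BLO.** Standard analyses bound the tracking error by the accumulated UL movement (Ji et al., 2021, 2022; Zhou et al., 2026). Arbel and Mairal (2022) recover the rate of exact hypergradient descent with $\widetilde O(\kappa)$ inner steps. Bonazzoli et al. (2022) study the eigenvalues of related one-shot methods for linear inverse problems. They obtain sufficient stepsize conditions, and exact ones in the scalar case.

The case $\theta=\delta=0$ of our linearized recursion is an inexact Uzawa iteration (Elman and Golub, 1994; Bramble et al., 1997; Zulehner, 2002). With a scalar delay it is the heavy-ball method (Polyak, 1964). The acceleration mechanism in that case is therefore classical. What we add is the tight joint dependence on $D$, $\theta$ and $\delta$.

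**2) Muon Dynamics and Feedback Systems.** Ma et al. (2026), Gonon et al. (2026) and Shulgin et al. (2026) analyze Muon on single-level model problems. One case of our lower bound uses the lattice confinement observed by Gonon et al. The idea of telescoping the norm of the momentum comes from the Lyapunov analyses of Lion and Muon by Chen et al. (2024, 2025), which involve one delay. It is an instance of the multiplier method of control theory (Zames and Falb, 1968; Lessard et al., 2016).

Relay loops are known to oscillate near the critical frequency of the corresponding linear loop (Åström and Hägglund, 1984). Our orbits make this approximation exact for the polar map. Lee and Lee (2026) observe that cascaded momentum filters change the linear stability threshold. To our knowledge, no earlier work gives sharp bounds for orthogonalized updates behind two delays.

## 3 Problem Statement and Preliminaries

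The UL variable is $X\in\mathbb R^{m\times n}$, with $r=\min\{m,n\}$. The LL variable $Y$ lies in a Euclidean space. We write $\|\cdot\|$ for Euclidean (Frobenius) norms and the operator norms they induce, and $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and spectral norms of UL matrices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

We minimize $\Phi(X)=f(Y^\star(X))$, where $Y^\star(X)$ minimizes
$$
g(X,Y)=\tfrac12\langle Y,HY\rangle-\langle Y,BX+C\rangle+g_0(X).\tag{1}
$$
Here $H\succ0$ and $B$ are linear operators, and no Kronecker structure is assumed. With $J=H^{-1}B$,
$$
Y^\star(X)=JX+H^{-1}C,\qquad \nabla\Phi(X)=J^*\nabla f(Y^\star(X)).
$$
The squared-conditioning example of Qin et al. (Section 3.2) has $B\propto I$ and $\nabla^2f=I$, so that $\nabla^2\Phi\propto H^{-2}$. Its multi-task version, with one regularization center shared by many tasks, also has the form (1).

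## 4 BiMuon as a Loop with Two Delays

### 4.1 The Recursion

Let $Y_k$ be the result of $D$ full LL gradient steps of size $\alpha$ from $Y_{k-1}$, and set $R=(I-\alpha H)^D$. From any $X_0,Y_{-1}$ and from $M_{-1}=0$, BiMuon performs
$$
\begin{aligned}
Y_k&=RY_{k-1}+(I-R)Y^\star(X_k),\\
M_k&=\theta M_{k-1}+(1-\theta)\big(J^*\nabla f(Y_k)+\xi_k\big),\\
X_{k+1}&=X_k-\beta O_k.
\end{aligned}\tag{2}
$$
The direction is $O_k=\operatorname{polar}(M_k)$ or $O_k=\operatorname{NS}(M_k,q)$. The term $\xi_k$ is the difference between the estimator actually used and $J^*\nabla f(Y_k)$. It collects the Neumann truncation error and the sampling errors at both levels. A run is *error-free* if $\xi_k\equiv0$.

If $H\succeq\mu I$, set $\bar R=(1-\alpha\mu)^D$. The two delays are
$$
s=\frac1{1-\theta},\qquad t=\frac1{1-\bar R}.
$$
We abbreviate $s'=s-1$ and $t'=t-1$.

### 4.2 Rotating Orbits: A Quadratic Case Study

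Take $H=\mu I$, $B=bI$, $C=0$ and $f=\frac12\|Y\|^2$, with $m\le n$ and $n$ even. Let $U$ have orthonormal rows, and let $\mathcal I\in\mathbb R^{n\times n}$ be orthogonal with $\mathcal I^2=-I$. If $s't'\ge1/4$, the error-free exact-polar recursion has, for a suitable initial buffer, the solution
$$
X_k=\beta\sqrt{s't'}\;Ue^{k\omega\mathcal I},\qquad 2\sin(\omega/2)=\frac1{\sqrt{s't'}}.
$$
Along it, every singular value of $M_k$ equals $\beta\frac{b^2}{\mu^2}\frac{s't'}{1+s'+t'}$. Thus the iterate circles the minimizer at a radius set by the geometric mean of the delays. The size of the momentum is set by their harmonic mean. Appendix B contains the derivation. We next show that this simple example is extremal when $\delta=0$.

## 5 Convergence Rate Analysis of BiMuon

### 5.1 Assumptions

**Assumption 1 (Quadratic LL Problem).** The LL objective is (1), with $\mu I\preceq H\preceq LI$ and $\|B\|\le b$. The LL stepsize satisfies $0<\alpha\le1/L$.

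**Assumption 2 (Validation Anisotropy).** The function $f$ is $C^2$, and $\|\nabla^2f(Y)-I\|\le\delta\le1/2$ for all $Y$.

**Assumption 3 (Order of the Delays).** We have $s\le t$.

A quadratic $f$ whose Hessian $\Sigma\succ0$ commutes with $H$ reduces to $\delta=0$ under the substitution $(Y,B)\mapsto(\Sigma^{1/2}Y,\Sigma^{1/2}B)$. Assumption 3 holds for the theoretical schedule of Qin et al. when $D\le L/\mu$. Their CIFAR-10 parameters give $s=10$ and $t\approx200$.

We use the notation
$$
\kappa=\frac L\mu,\quad \Gamma=\frac{rb^2}{\mu^2},\quad \Omega=s+\delta^2t,\quad \Delta=\Phi(X_0)-\inf\Phi,\quad E_0=\|Y_{-1}-Y^\star(X_0)\|.
$$
Initial transients and estimation errors enter through
$$
\mathcal R_T=\frac1T\Big(\|\nabla\Phi(X_0)\|_*+t\sqrt\Gamma\,E_0+\sum_{k<T}\|\xi_k\|_*\Big),
$$
which is $O(1/T)$ for an error-free run.

### 5.2 Convergence Results for Exact-Polar BiMuon

The UL movement contributes a term of order $\beta^2\Gamma t^2$ to the tracking lemma of Qin et al. Feedback replaces one factor $t$ by $\Omega$.

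**Lemma 1 (Closed-Loop UL–LL Tracking).** *Under Assumptions 1–3, every exact-polar run satisfies*
$$
\frac1T\sum_{k<T}\|Y_k-Y^\star(X_k)\|^2\lesssim\beta^2\Gamma\,\Omega t+\beta t^2\mathcal R_T+\frac{tE_0^2}T.
$$

**Theorem 1 (Upper Bounds).** *Under Assumptions 1–3, the following hold for every exact-polar run, every $\beta>0$ and every $T\ge1$.*

*(i) Momentum:*
$$
\frac1T\sum_{k<T}\|M_k\|_*\lesssim\frac\Delta{\beta T}+\beta\Gamma\,\Omega+t\mathcal R_T.
$$

*(ii) Iterates:*
$$
\frac1T\sum_{k<T}\|\nabla\Phi(X_k)\|_*\lesssim\frac\Delta{\beta T}+\beta\Gamma\sqrt{\Omega t}+t^{3/2}\mathcal R_T.
$$

*(iii) Averaged iterate: if $f$ is quadratic and $T\ge t^2$, then $\bar X_T=\frac1T\sum_{k<T}X_k$ satisfies*
$$
\|\nabla\Phi(\bar X_T)\|_*\lesssim\frac\Delta{\beta T}+\beta\Gamma\,\Omega+t\mathcal R_T.
$$

The left side of (ii) is the stationarity measure of Qin et al. The bounds hold along each run, so they also hold in expectation.

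**Theorem 2 (Matching Orbits).** *Let $2\le s\le t$, $\kappa\ge2$ and $0<\delta\le1/2$, and let $\max\{m,n\}$ be even. For every $\beta>0$ there are an instance satisfying Assumptions 1–2 and an error-free exact-polar run such that, for all $k\ge0$,*
$$
\|M_k\|_*\gtrsim\beta\Gamma\Omega,\qquad
\|\nabla\Phi(X_k)\|_*\gtrsim\beta\Gamma\sqrt{\Omega t},\qquad
\|Y_k-Y^\star(X_k)\|^2\gtrsim\beta^2\Gamma\Omega t.
$$
*The run has $\Delta+E_0^2\le C(s,t,\delta)\beta^2\Gamma$. The same statement holds for $\delta=0$ if $M_{-1}\ne0$ is allowed.*

Lemma 1 and Theorem 1 are proved in Appendix A. Theorem 2 and the next corollary are proved in Appendix B.

**Corollary 1 (Tight Iteration Complexity).** *Take parameters as in Theorem 2 with $\delta>0$, and consider error-free runs with $\Delta,E_0^2\le\Delta_0$. Let $\epsilon\le c(s,t,\delta)\sqrt{\Gamma\Delta_0}$. With the best constant stepsize, the worst-case number of iterations needed to bring the left side of Theorem 1(ii) below $\epsilon$ is*
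$$
T\asymp\big(\sqrt{st}+\delta t\big)\frac{\Gamma\Delta_0}{\epsilon^2}.
$$
*For quadratic $f$, the averaged iterate needs only $T\lesssim(s+\delta^2t)\Gamma\Delta_0/\epsilon^2$.*

**Remark 1 (Three Means).** On this class, the argument of Qin et al. yields at best the factor $s+t$. For $\delta=0$, the three factors $s+t$, $\sqrt{st}$ and $s$ are the arithmetic, geometric and harmonic means of the delays, up to constants. For the averaged iterate, the leading term then contains no LL delay at all. For $\delta=1/2$, Corollary 1 shows that the additive bound is tight.

**Remark 2 (Finite NS).** Theorem 1 also holds for finite-NS BiMuon under the condition $\|\operatorname{NS}(M_k,q)-\operatorname{polar}(M_k)\|_{\rm op}\le\varepsilon_q$ of Qin et al. It suffices that $\varepsilon_q\le ct^{-3/2}$ for a small universal $c$ (Appendix A).

### 5.3 Local Rates for Finite-NS BiMuon

The NS map of Qin et al. starts from $M/\max\{1,\|M\|\}$ and applies $O\mapsto p(OO^\top)O$ a total of $q$ times, where $p$ is a polynomial with $p(0)>0$. Near zero it equals $p(0)^qM+O(\|M\|^3)$. The linearization of error-free BiMuon at the solution is therefore (2) with
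$$
X_{k+1}=X_k-\gamma M_k,\qquad\gamma=\beta p(0)^q.\tag{3}
$$
Globally, (3) is also the update of their stocBiO+EMA baseline.

Consider all instances, in all dimensions, that satisfy Assumptions 1–2 with quadratic $f$ and $B^*B=b^2I$. Their UL condition numbers are at most $3\kappa^2$. Let $\rho$ be the spectral radius of the linear recursion, and define the optimal worst-case convergence time
$$
N^\star=\inf_{\gamma>0}\ \sup_{\text{instances}}\ \frac1{\max\{1-\rho,0\}}.
$$

**Theorem 3 (Tight Local Rate).** *Let $\alpha=1/L$ and $1\le D\le\kappa/2$, and suppose that Assumption 3 holds. Then*
$$
N^\star\asymp\kappa D+\frac\theta{1-\theta}\,\kappa^2+\frac{\delta^2\kappa^3}D.
$$
*For $\delta=0$, this order is attained on the squared-conditioning example of Qin et al.*

The proof is in Appendix C.

**Corollary 2 (Optimal Inner Depth).** *For $\theta=0$, the best depth in this range is $D\asymp1+\delta\kappa$, which gives $N^\star\asymp\kappa+\delta\kappa^2$.*

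**Remark 3.** On the example of Qin et al., exact hypergradient descent has convergence time $\Theta(\kappa^2)$. One warm-started LL step reduces this to $\Theta(\kappa)$, and a more accurate LL solve makes the UL converge more slowly. An EMA with $\theta=0.9$ restores the order $\kappa^2$. With exact LL solves, that EMA is stable for $\gamma b^2/\mu^2<38$. Behind a long LL delay, stability requires $\gamma b^2/\mu^2$ to be below about $1/9$.

## 6 BiMuon with Blockwise Stepsize Allocation

Let $X=(X^{(j)})_j$, where block $j$ has rank cap $r_j$, and suppose that $\|BX\|^2\le\sum_jL_j^2\|X^{(j)}\|^2$. Qin et al. set $w_j=L_j^2r_j/\mu^2$. With exact polar factors, their allocation rule is
$$
O_k^{(j)}=\frac{\|M_k^{(j)}\|_*}{w_j\,\psi(M_k)}\operatorname{polar}(M_k^{(j)}),\qquad
\psi(M)=\Big(\sum_j\frac{\|M^{(j)}\|_*^2}{w_j}\Big)^{1/2},
$$
with $O_k=0$ if $M_k=0$. They show that this rule moves the LL target by at most $\beta$ per step, but they state no convergence rate for it.

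**Corollary 3 (Blockwise BiMuon).** *Under Assumptions 1–3, Lemma 1 and Theorem 1 hold for this rule with $\Gamma=1$ and with $\psi$ in place of $\|\cdot\|_*$.*

In the long run, a drift budget $\beta$ thus causes a root-mean-square tracking error of $O(\beta\sqrt{\Omega t})$ in error-free runs. The budget alone would only guarantee $O(\beta t)$.

## 7 Conclusion

We showed that the cost of BiMuon's two delays is governed by $\Omega=s+\delta^2t$. We obtained matching bounds for the exact-polar iteration complexity and the finite-NS local rate.

The results assume a quadratic LL problem, a UL loss that depends on $X$ only through $Y$, and constant stepsizes. Sampling errors are treated as adversarial, so we do not improve the $\widetilde O(\epsilon^{-4})$ sample complexity. The Neumann cost per iteration is also unchanged. For the averaged iterate we prove only an upper bound, although the momentum bound behind it is tight.

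## Appendix A: Convergence Proofs for Exact-Polar and Blockwise BiMuon

Let $\psi$ be a norm on the UL space, and let $\mathcal K$ be the unit ball of its dual norm. We use only the properties
$$
O_k\in\mathcal K,\qquad\langle O_k,M_k\rangle=\psi(M_k),\qquad\|BO\|^2\le\mu^2\Gamma\ \text{ for }O\in\mathcal K.
$$
They hold for the polar factor with $\psi=\|\cdot\|_*$. They also hold in Section 6 with $\Gamma=1$ and $\mathcal K=\{O:\sum_jw_j\|O^{(j)}\|_{\rm op}^2\le1\}$. The argument below therefore proves Corollary 3 as well.

We have $(I-R)H^{-1}=\alpha\sum_{i<D}(I-\alpha H)^i\preceq(t\mu)^{-1}I$. Hence, for $O\in\mathcal K$ and any $v$,
$$
\|JO\|\le\sqrt\Gamma,\qquad\|(I-R)JO\|\le\sqrt\Gamma/t,\qquad\psi(J^*v)\le\sqrt\Gamma\|v\|.\tag{4}
$$
Let $\Theta=R(I-R)^{-1}$, so that $0\preceq\Theta\preceq t'I$. For sequences on $\mathbb Z$, write $(\partial u)_k=u_k-u_{k-1}$ and $\|u\|_2^2=\sum_k\|u_k\|^2$.

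### A.1 Removing the Initial Transient

Set $X_k=X_0$ for $k<0$ and $X_k=X_T$ for $k>T$. Define $\widetilde Y$ and $V$ by
$$
(I+\Theta\partial)\widetilde Y=Y^\star(X),\qquad(1+s'\partial)V=\nabla f(\widetilde Y),
$$
with $\widetilde Y_k=Y^\star(X_0)$ and $V_k=\nabla f(Y^\star(X_0))$ for $k<0$. These are the two filters in (2), started at equilibrium.

For $-1\le k<T$, we have $\|Y_k-\widetilde Y_k\|\le\bar R^{k+1}E_0$ and $M_k=J^*V_k+N_k$. Here $N_{-1}=-\nabla\Phi(X_0)$ and
$$
N_k=\theta N_{k-1}+(1-\theta)\zeta_k,\qquad\zeta_k=\xi_k+J^*\big(\nabla f(Y_k)-\nabla f(\widetilde Y_k)\big).
$$
By (4), $\psi(N_{-1})+\sum_{k=0}^{T-1}\psi(\zeta_k)\le\frac32T\mathcal R_T$. Summing the recursion and using $(\partial N)_k=(\zeta_k-N_{k-1})/s$ gives
$$
\sum_{k=-1}^{T-1}\psi(N_k)\le\tfrac32sT\mathcal R_T,\qquad\sum_{k=0}^{T-1}\psi((\partial N)_k)\le3T\mathcal R_T.\tag{5}
$$

### A.2 The Two Filters

Define the increments $p=\partial Y^\star(X)$, $d=\partial\widetilde Y$ and $v=\partial V$. Let $a$ be the causal solution of $(1+s'\partial)a=d$. All four sequences are square summable. Moreover, $p_{k+1}=-\beta JO_k$ for $0\le k<T$, and all other terms of $p$ vanish. With $P=\beta\sqrt{T\Gamma}$, (4) gives $\|p\|_2\le P$ and $\|(I-R)p\|_2\le P/t$.

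**Lemma 2 (Filter Bounds).** *We have*
$$
\|\partial a\|_2\le2P/t,\qquad\|d\|_2\le\|a\|_2+2sP/t,\qquad\|v-a\|_2\le\delta\|d\|_2.
$$
*Let $\Lambda=\frac12(sI+\Theta)+s'\Theta$, so that $0\preceq\Lambda\preceq stI$. For every $W\succeq0$ that commutes with $\Theta$,*
$$
\sum_k\langle p_{k+1},Wa_k\rangle=\|W^{1/2}a\|_2^2-\|(W\Lambda)^{1/2}\partial a\|_2^2.\tag{6}
$$

*Proof.* A square-summable sequence $u$ satisfies $2\sum_k\langle u_k,(\partial u)_k\rangle=\|\partial u\|_2^2\le4\|u\|_2^2$. For $\tau\ge0$, it follows that
$$
\|(1+\tau\partial)u\|_2^2=\|u\|_2^2+\tau(1+\tau)\|\partial u\|_2^2\ge\max\Big\{\|u\|_2^2,\ \tfrac14(1+\tau)^2\|\partial u\|_2^2\Big\}.
$$
Apply this to $(I+\Theta\partial)d=p$ in an eigenbasis of $\Theta$. Since $(I+\Theta)^{-1}=I-R$, we get $\|\partial d\|_2\le2P/t$.

The same display shows that $(1+s'\partial)^{-1}$ is a contraction, so $\|\partial a\|_2\le2P/t$. The second bound follows from $d=a+s'\partial a$. For the third, note that $(1+s'\partial)(v-a)=\partial\nabla f(\widetilde Y)-d$. By Assumption 2, the $k$th term on the right has norm at most $\delta\|d_k\|$.

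Finally, $p=a+(s'I+\Theta)\partial a+s'\Theta\partial^2a$. For a scalar sequence $u$,
$$
\sum_ku_{k+1}u_k=\|u\|_2^2-\tfrac12\|\partial u\|_2^2,\quad
\sum_k(\partial u)_{k+1}u_k=-\tfrac12\|\partial u\|_2^2,\quad
\sum_k(\partial^2u)_{k+1}u_k=-\|\partial u\|_2^2.
$$
Applying these identities in a common eigenbasis of $W$ and $\Theta$ gives (6). ∎

### A.3 Closing the Loop

Let $e_k=\nabla f(Y^\star(X_k))-V_k$, so that
$$
\nabla\Phi(X_k)=M_k-N_k+J^*e_k.\tag{7}
$$

**Lemma 3 (Feedback Bounds).** *With $Z^2=P^2\Omega/t+\beta T\mathcal R_T$,*
$$
\|a\|_2+\|d\|_2\lesssim Z,\qquad\|e\|_2\lesssim tZ,\qquad\sum_k\langle p_{k+1},e_k\rangle\lesssim tZ^2.
$$

*Proof.* We have $\langle O_k,M_k-M_{k-1}\rangle\ge\psi(M_k)-\psi(M_{k-1})$. Since $M_{-1}=0$, the sum of the left sides over $0\le k<T$ is nonnegative. Substituting $\partial M=J^*v+\partial N$ and using (5) yields
$$
\sum_k\langle p_{k+1},v_k\rangle\le3\beta T\mathcal R_T.
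$$
Now (6) with $W=I$ and the bounds of Lemma 2 give
$$
\|a\|_2^2\le\frac{4sP^2}t+\delta P\Big(\|a\|_2+\frac{2sP}t\Big)+3\beta T\mathcal R_T.
$$
Young's inequality gives $\|a\|_2\lesssim Z$. Since $s\le t$, we also get $\|d\|_2\lesssim Z$.

Next, $Y^\star(X)-\widetilde Y=\Theta d$ and $\nabla f(\widetilde Y)-V=s'v$. Assumption 2 and Lemma 2 therefore give $\|e-\Theta d-s'a\|_2\le2\delta t\|d\|_2$. Since $\Theta d=\Theta a+s'\Theta\partial a$, we may write
$$
e=(\Theta+s'I)a+\tilde e,\qquad\|\tilde e\|_2\le2sP+2\delta t\|d\|_2.
$$
This proves $\|e\|_2\lesssim tZ$. Using (6) with $W=\Theta+s'I$ gives
$$
\sum_k\langle p_{k+1},e_k\rangle\le2t\|a\|_2^2+2sP^2+2\delta tP\|d\|_2\lesssim tZ^2,
$$
because $sP^2\le tZ^2$ and $\delta P\le Z$. ∎

**Proof of Lemma 1.** We have $\|Y_k-Y^\star(X_k)\|\le t\|d_k\|+\bar R^{k+1}E_0$. Square, sum over $k$, and apply Lemma 3. ∎

**Proof of Theorem 1.** Put $\mathcal E=\Delta/(\beta T)+\beta\Gamma\Omega+t\mathcal R_T$.

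*(i)* The function $f$ is $\frac32$-smooth, and $\langle V_k,p_{k+1}\rangle=-\beta\langle M_k-N_k,O_k\rangle$. Therefore
$$
\Phi(X_{k+1})\le\Phi(X_k)-\beta\psi(M_k)+\beta\psi(N_k)+\langle e_k,p_{k+1}\rangle+\tfrac34\|p_{k+1}\|^2.
$$
Summing and using (5) and Lemma 3 gives
$$
\Phi(X_T)-\inf\Phi+\beta\sum_{k<T}\psi(M_k)\lesssim\Delta+P^2\Omega+t\beta T\mathcal R_T=\beta T\mathcal E.\tag{8}
$$

*(ii)* By (4), (5), (7), part (i) and Cauchy–Schwarz,
$$
\frac1T\sum_{k<T}\psi(\nabla\Phi(X_k))\lesssim\mathcal E+\sqrt{\Gamma/T}\,\|e\|_2\lesssim\mathcal E+\beta\Gamma\sqrt{\Omega t}+t\sqrt{\beta\Gamma\mathcal R_T}.
$$
The last term is at most $\beta\Gamma\sqrt t+t^{3/2}\mathcal R_T$. The claim follows because $1\le\Omega\le\frac54t$.

*(iii)* Let $\Sigma=\nabla^2f$. Then $e=\Sigma\Theta d+s'v$, and its sum telescopes:
$$
\sum_{k<T}e_k=\Sigma\Theta(\widetilde Y_{T-1}-\widetilde Y_{-1})+s'(V_{T-1}-V_{-1}).
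$$
The right side of (8) is nondecreasing in $T$. Applying (8) at each shorter horizon therefore gives $\Phi(X_k)-\inf\Phi\lesssim\beta T\mathcal E$ for all $k\le T$. Strong convexity of $f$ on the affine range of $Y^\star$ yields $\|Y^\star(X_k)-Y^\star(X_0)\|\lesssim\sqrt{\beta T\mathcal E}$.

From $d_k=Rd_{k-1}+(I-R)p_k$ and (4), we also have $\|d_k\|\le\beta\sqrt\Gamma$. Hence
$$
\|\widetilde Y_k-\widetilde Y_{-1}\|\lesssim\sqrt{\beta T\mathcal E}+t\beta\sqrt\Gamma.
$$
The same bound holds for $V_k-V_{-1}$, which is a weighted average of the vectors $\Sigma(\widetilde Y_i-\widetilde Y_{-1})$. Since $\nabla\Phi$ is affine, averaging (7) gives
$$
\psi(\nabla\Phi(\bar X_T))\lesssim\mathcal E+\frac t{\sqrt T}\sqrt{\beta\Gamma\mathcal E}+\frac{t^2}T\beta\Gamma\lesssim\mathcal E,
$$
where we used $T\ge t^2$ and $\beta\Gamma\le\mathcal E$. ∎

**Proof of Remark 2.** The NS output has spectral norm at most one (Qin et al., Appendix D), and $\langle O_k,M_k\rangle\ge(1-\varepsilon_q)\|M_k\|_*$. We used the equality $\langle O_k,M_k\rangle=\psi(M_k)$ only in Lemma 3 and in (8). Both remain valid after adding $\frac{\varepsilon_q}T\sum_{k<T}\|M_k\|_*$ to $\mathcal R_T$. If $\varepsilon_q\le ct^{-3/2}$, the new term is absorbed by the left side of (i). Part (i) then bounds it in (ii) and (iii). ∎

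## Appendix B: Rotating Orbits and Lower Bounds

### B.1 Neutral Modes of the Linear Recursion

Let $t\ge\max\{2,s\}$ and $\kappa\ge2$. We identify $\mathbb C$ with $\mathbb R^2$ and use two instances with $X\in\mathbb C$, $C=0$ and $f=\frac12\langle Y,\Sigma Y\rangle$.

- **Instance I** has $H=\mu$, $B=b$ and $\Sigma=1$.
- **Instance II** has $Y\in\mathbb C^2$, $BX=\frac b{\sqrt2}(X,X)$ and $H=\operatorname{diag}(\mu,h)$ with $h=2\mu-\alpha\mu^2$. Its validation Hessian is $\Sigma=\begin{pmatrix}1&i\delta'\\-i\delta'&1\end{pmatrix}$ for a real $\delta'$, so $\|\Sigma-I\|=|\delta'|$.

In Instance II, $\varpi=\mu/h$ lies in $[\frac12,1]$. The second coordinate has contraction factor $\bar R^2$, and $t''=\bar R^2/(1-\bar R^2)$ lies in $[t'/3,t'/2]$.

A *mode* is a nonzero solution of the error-free linear recursion (2)–(3), with arbitrary $M_{-1}$, that is proportional to $z^k$. Put $K=\gamma b^2/\mu^2$ and $w=1-1/z$. For $z=e^{i\omega}$ with $0<\omega\le\pi$ and $\nu=|z-1|$, we have
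$$
zw=z-1,\quad zw^2=z-1-w=-\nu^2,\quad w=\tfrac{\nu^2}2+i\sin\omega,\quad\tfrac1w=\tfrac12-\tfrac i2\cot\tfrac\omega2.\tag{9}
$$

**Lemma 4 (Neutral Modes).** *There is a universal $C_0\ge1$ for which the following hold.*

*(a) If $s't'\ge1/4$ and $K=(1+s'+t')/(s't')$, then Instance I has a mode with $|z|=1$ and $\nu=(s't')^{-1/2}$.*

*(b) Suppose that $Kt\ge1$ and $Ks'\le3$. For some $|\delta'|\le C_0/\sqrt{Kt}$, Instance II has a mode with $|z|\ge1$. If also $K\le2$, the mode can be chosen with $|z|=1$ and $\nu\asymp\sqrt{K/t}$.*

*Proof.* (a) The characteristic equation is $(z-1)(1+s'w)(1+t'w)+K=0$. When $s't'\nu^2=1$, (9) shows that the product equals $-(1+s'+t')\nu^2$, which is $-K$.

(b) Eliminate $Y$ and $M$, clear denominators, and divide by $w$. The characteristic equation becomes
$$
z(1+s'w)(1+t'w)(1+t''w)+\frac K2\Big[\frac{1+\varpi^2}w+t''+\varpi^2t'+i\delta'\varpi(t'-t'')\Big]=0.\tag{10}
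$$
Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $s',t',t''$. Then $1+\sigma_1\lesssim t$, $\sigma_2\asymp t^2$ and $\sigma_3\le s't^2$. By (9), the real and imaginary parts of (10) on the unit circle are
$$
\nu^2\Big(\frac{1+\sigma_1}2+\sigma_2+\frac{\sigma_3\nu^2}2\Big)=1+\frac K2\Big(\frac{1+\varpi^2}2+t''+\varpi^2t'\Big),\tag{11}
$$
$$
\frac K2\varpi(t'-t'')\,\delta'=\frac K4(1+\varpi^2)\cot\frac\omega2-(1+\sigma_1-\sigma_3\nu^2)\sin\omega.\tag{12}
$$

Suppose first that (11) has a solution $\nu\in(0,2]$. Its right side is of order $Kt$, so $\nu^2\lesssim K/t$. Consequently $\sigma_3\nu^2\lesssim Ks't\lesssim t$, and (11) gives $\nu^2\asymp K/t$. Define $\delta'$ by (12). Then
$$
Kt|\delta'|\lesssim K/\nu+t\nu\lesssim\sqrt{Kt},
$$
as required.

Otherwise, the right side of (11) exceeds the left side at $\nu=2$. This cannot happen for $K\le2$, since the right side is then at most $2+\sigma_1$. Take $\delta'=0$. The left side of (10) is real and continuous on $(-\infty,-1]$, is positive at $-1$, and tends to $-\infty$ as $z\to-\infty$. It therefore has a root $z<-1$. ∎

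### B.2 From Neutral Modes to Polar Orbits

After transposing if necessary, assume that $m\le n$ and that $n$ is even. Let $i$ act on $\mathbb R^{m\times n}$ by right multiplication with the matrix $\mathcal I$ of Section 4.2. Both instances then make sense with matrices in place of complex numbers. If $U$ has orthonormal rows, then
$$
\operatorname{polar}(cU)=\frac c{|c|}\,U\qquad\text{for all }c\in\mathbb C\setminus\{0\}.
$$
Scale a mode with $|z|=1$ so that $M_k=(\beta/\gamma)z^kU$. Then $\gamma M_k=\beta\operatorname{polar}(M_k)$, so the mode also solves the exact-polar recursion. It has $X_k=-\beta z^kU/(z-1)$, which for Lemma 4(a) gives the formulas of Section 4.2.

In both instances, $\nabla^2\Phi$ is a scalar between $b^2/(2\mu^2)$ and $b^2/\mu^2$. Thus
$$
\|M_k\|_*=\beta\Gamma/K,\qquad\|\nabla\Phi(X_k)\|_*\asymp\beta\Gamma/\nu.\tag{13}
$$
The first component of $Y^\star(X_k)-Y_k$ is $t'w/(1+t'w)$ times that of $Y^\star(X_k)$. Its squared norm is therefore of order $\beta^2\Gamma/\nu^2$ whenever $t'\nu\gtrsim1$.

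**Proof of Theorem 2.** If $\delta^2t<4C_0^2s$, then $\Omega\asymp s$, and we use Lemma 4(a). Otherwise $\Omega\asymp\delta^2t$, and we use Lemma 4(b) with $K=4C_0^2/(\delta^2t)\le1/s$. This choice gives $|\delta'|\le\delta/2$.

In both cases $1/K\asymp\Omega$, $1/\nu\asymp\sqrt{\Omega t}$ and $t'\nu\gtrsim1$. The three lower bounds follow from (13) and the sentence after it. This proves the theorem when $M_{-1}\neq0$ is allowed.

For $\delta>0$, we now arrange to start from $M_{-1}=0$. The buffer required by the orbit is $J^*v_0$, where $v_0=\Sigma Y_{-1}/(1+s'w)$. Starting from a zero buffer has the same effect if the first hypergradient is increased by $s'J^*v_0$.

Add a scalar LL coordinate $u$ that is not coupled to $X$. Add $\frac\mu2u^2$ to $g$ and $\frac12u^2+\chi(Y,u)$ to $f$. Here $\chi$ is the linear function $s'\langle v_0,Y-Y_0\rangle$ times a smooth cutoff. The cutoff equals one near $(Y_0,u_0)$ and is supported in the ball of radius $\lambda$ around that point. Then $\|\nabla^2\chi\|\lesssim s'\|v_0\|/\lambda$, which is at most $\delta/2$ when $\lambda$ is a large multiple of $s'\|v_0\|/\delta$.

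Choose $u_0=2t\lambda$, that is, $u_{-1}=2t\lambda/\bar R$. For $k\ge1$ we have $u_k=\bar R^ku_0\le u_0-2\lambda$. The ball therefore contains no later iterate, and it does not meet $\{u=0\}$. Hence $\Phi$ is unchanged, the first hypergradient receives the required increment, and the run follows the orbit. All LL quantities in the construction are proportional to $\beta\sqrt\Gamma$, which gives the bound on $\Delta+E_0^2$. ∎

**Proof of Corollary 1.** Smoothness and (4) give $\|\nabla\Phi(X_0)\|_*^2\le3\Gamma\Delta_0$, so $\mathcal R_T\lesssim t\sqrt{\Gamma\Delta_0}/T$. Apply Theorem 1(ii) with $\beta$ a small multiple of $\epsilon/(\Gamma\sqrt{\Omega t})$, and Theorem 1(iii) with $\beta$ a small multiple of $\epsilon/(\Gamma\Omega)$. The remainder terms require $O(t^{5/2}\sqrt{\Gamma\Delta_0}/\epsilon)$ iterations, which is of lower order for small $\epsilon$. Since $\sqrt{\Omega t}\asymp\sqrt{st}+\delta t$, this proves the upper bounds.

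For the lower bound, let $\beta_1=C_1\epsilon/(\Gamma\sqrt{\Omega t})$ for a large universal $C_1$. Every stepsize falls into at least one of three cases.

1. *$\beta\ge4\epsilon/\Gamma$.* Use Instance I with $X_0=(2\epsilon/\Gamma)U$ and $E_0=0$. All iterates lie in $(2\epsilon/\Gamma+\beta\mathbb Z)U$, so $\|\nabla\Phi(X_k)\|_*\ge2\epsilon$ for all $k$.

2. *$\beta_1<\beta<4\epsilon/\Gamma$.* The run of Theorem 2 is never $\epsilon$-stationary.

3. *$\beta\le\beta_1$.* Use Instance I with the coupling weakened so that $r\nabla^2\Phi=(2\epsilon^2/\Delta_0)I$. Start from $X_0=(\Delta_0/\epsilon)U$ with $E_0=0$. The iterates are real multiples of $U$, and none is $\epsilon$-stationary while $k<\Delta_0/(2\beta\epsilon)$. This threshold is $\gtrsim\Gamma\Delta_0\sqrt{\Omega t}/\epsilon^2$.

For small $\epsilon$, each of these runs satisfies $\Delta,E_0^2\le\Delta_0$. ∎

## Appendix C: Proof of the Local Rate for Finite-NS BiMuon

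Rescale so that $L=b=1$. Then
$$
\|x\|\le\|Jx\|\le\kappa\|x\|,\qquad\|(I-R)J\|\le\kappa/t,\qquad2\le t\le\kappa,\qquad t\asymp\kappa/D.
$$
With $\Omega'=1/t+s'+\delta^2t$, Theorem 3 states that $N^\star\asymp\kappa^2\Omega'$.

**Upper bound.** Take $\gamma=c/(\kappa^2\Omega')$ and $\lambda=c\gamma$ for a small universal $c$. Then $\gamma\le c/t$ and $\lambda\le1/(2t)$. Suppose that the recursion has an eigenvalue $z$ with $|z|\ge1-\lambda$, and put $w=1-1/z$.

For every $\varrho\in[0,\bar R]$, we have $|z-\varrho|\ge(1-\varrho)/2$, and hence $|z-1|\le3|z-\varrho|$. This applies to $\theta$ and to every eigenvalue of $R$. The eigenvector therefore has nonzero complex components $x,y$ satisfying
$$
(I+w\Theta)y=Jx,\qquad(z-1)(1+s'w)x=-\gamma J^*\Sigma y.\tag{14}
$$
Since $1+\frac\varrho{1-\varrho}w=\frac{z-\varrho}{z(1-\varrho)}$, the same two inequalities give
$$
|(z-1)(1+s'w)|\ge|w|/2,\qquad|w|\,\|y\|\le3\|(I-R)Jx\|\le3\kappa\|x\|/t.
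$$
Combining these with (14) gives $|w|^2\le9\gamma\kappa^2/t$, that is,
$$
|w|^2(1+s't+\delta^2t^2)\le9c.\tag{15}
$$
In particular, $|w|\le1/4$, $|z|\le4/3$ and $\operatorname{Re}z>0$.

Normalize $\|y\|=1$ and set $S=\|x\|^2/\gamma$. Taking the Hermitian product of $x$ with the second equation in (14) gives
$$
(z-1)(1+s'w)S+\sigma+\bar w(m_0+m_1)=0.\tag{16}
$$
Here $\sigma=\langle y,\Sigma y\rangle\in[\frac12,\frac32]$ and $m_0=\langle\Theta y,y\rangle\in[0,t]$, while $m_1=\langle\Theta y,(\Sigma-I)y\rangle$ satisfies $|m_1|\le\delta t$.

Equation (16) implies $|w|S\le3(1+t|w|)$. If $t|w|\ge1$, then $S\le6t$. Otherwise $\|x\|\le\|Jx\|\le2$, so $S\le4/\gamma$. In both cases $\lambda(S+t)\lesssim c$.

Now multiply (16) by $1+\bar z$ and take real parts. We have
$$
\operatorname{Re}[(1+\bar z)(z-1)]=|z|^2-1\ge-2\lambda,\qquad
\operatorname{Re}[(1+\bar z)\bar w]=(1-|z|^{-2})\operatorname{Re}z\ge-4\lambda.
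$$
Using (15) and $s'\le\sqrt{s't}$, we obtain
$$
\tfrac12\lesssim\lambda(S+t)+s'|w|^2S+\delta t|w|\lesssim c+s'|w|+s't|w|^2+\delta t|w|\lesssim\sqrt c.
$$
This is false for small $c$. Hence $\rho<1-\lambda$ on every instance, and $N^\star\le\kappa^2\Omega'/c^2$.

**Lower bound.** Suppose that $\gamma$ gives $\rho<1$ on every instance, and let $K=\gamma\kappa^2$. Instance I has characteristic polynomial
$$
F(z)=(z-1)(z-\theta)(z-\bar R)+K(1-\theta)(1-\bar R)z^2,
$$
whose roots $z_1,z_2,z_3$ lie in the open unit disc. Hence $F(-1)<0$, which gives $K<8st$. By Vieta's formulas, we also have
$$
0<\prod_{i<j}(1-z_iz_j)=(1-\theta)(1-\bar R)(1-\theta\bar R-K\theta\bar R).
$$
This is equivalent to $Ks't'<1+s'+t'$, so $Ks'<3$. Considering $s\le2$ and $s>2$ separately, the two bounds give $K\le16t$.

If $K\delta^2t>C_0^2$, Lemma 4(b) supplies an admissible instance with $\rho\ge1$. This contradicts the choice of $\gamma$, so $K\delta^2t\le C_0^2$. Altogether, $K\Omega'\lesssim1$.

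Finally, the scalar instance $H=B=\Sigma=1$ has $R=0$. Its nonzero eigenvalues are the nonzero roots of
$$
G(z)=(z-1)(z-\theta)+\gamma(1-\theta)z.
$$
Writing $z_1,z_2$ for the two roots of $G$, we get
$$
\frac2{1-\rho}\ge\frac1{1-z_1}+\frac1{1-z_2}=\frac{G'(1)}{G(1)}\ge\frac1\gamma=\frac{\kappa^2}K\gtrsim\kappa^2\Omega'.
$$
For $\delta=0$, this argument uses only the two scalar instances $H=\mu$ and $H=L$. They are the extreme eigenmodes of the squared-conditioning example. This proves Theorem 3, and Corollary 2 follows by minimizing over $D$. ∎
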